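# An admissible improvement on the James–Stein estimator for scale mixtures of multivariate normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean vector of a nonnormal $p$-variate scale mixture of normal distributions with finite variance is estimated under quadratic loss. Suppose that $p\ge4$ and that the known mixing density $g$ of the precision makes $vg(v)$ log-concave. We show that the generalized Bayes estimator for the harmonic prior has smaller risk than the James–Stein estimator at every parameter value. This estimator is known to be admissible when a moment of order greater than three exists. Multivariate-$t$ distributions with more than three degrees of freedom thus admit an explicit admissible improvement on the James–Stein estimator. Counterexamples show that neither the restriction $p\geq 4$ nor the restriction on the mixing distribution can be dropped.

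**Abbreviated Title** Improving on the James–Stein Estimator

**AMS subject classifications** Primary 62C15; Secondary 62C20, 62H12.

**Key words and phrases** admissible; James–Stein estimator; harmonic prior; scale mixtures of multivariate normal distributions; the Poisson kernel

## 1 Introduction

Since James and Stein (1961) gave their estimator of a normal mean, which is itself inadmissible, many improvements on it have been proposed. Kubokawa (1991) found an admissible one, the generalized Bayes estimator $\delta_*$ for the harmonic prior $\|\theta\|^{2-p}$. The two estimators have equal risk at the origin, and Maruyama (2007) asked for admissible improvements with a strict gain there. See Maruyama and Takemura (2025) for recent work on the normal case. Nonnormal versions were given by Kubokawa and Srivastava (2001), Maruyama (2003b) and Maruyama and Strawderman (2020). They concern an unknown scale and depend on a residual vector.

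Here no residual vector is available. Let $X$ have density $f(\|x-\theta\|^2)$ on $R^p$, $p\ge3$, where

$$f(u)=\int_0^\infty(2\pi)^{-p/2}v^{p/2}e^{-uv/2}\,G(dv),\qquad \sigma^2=\int_0^\infty v^{-1}G(dv)<\infty, \tag{1.1}$$

and $G$ is a known distribution. The loss is $\|\delta-\theta\|^2$ and the risk is $R(\theta,\delta)$. Write

$$\delta_\phi(x)=\left(1-\frac{\phi(\|x\|^2)}{\|x\|^2}\right)x,$$

and let $\delta^{JS}_c$ correspond to $\phi\equiv c$. By the James–Stein estimator we mean the one with the usual constant $c_*=(p-2)\sigma^2$.

For this model and related ones, Strawderman (1974), Maruyama (2003a), Fourdrinier et al. (2008) and Maruyama and Takemura (2008) compared generalized Bayes estimators with $X$. In particular, Maruyama (2003a, Theorem 2.7) proved that $\delta_*$, his $\delta_{2,0}$, is minimax under a monotone likelihood ratio assumption on $G$ and an inequality $a_1\le2$. That inequality can be rewritten as

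$$\sigma^2\int_0^\infty v\,G(dv)\le2. \tag{1.2}$$

Now (1.2) is exactly the condition for minimaxity of $\delta^{JS}_{c_*}$. It is sufficient by Strawderman (1974), and necessary by the risk at the origin. This suggests asking whether $\delta_*$ is in fact better than the James–Stein estimator. Kubokawa's theorem cannot be applied conditionally on $v$, because $\delta_*$ depends on all of $G$.

In this paper we prove that it is better, at every $\theta$, when $p\ge4$, $G$ is nondegenerate and $f^{-2/p}$ is convex. This covers every multivariate-$t$ distribution with finite variance. With a moment of order greater than three, $\delta_*$ is admissible. To our knowledge, no explicit admissible estimator dominating the James–Stein estimator was previously known for a nonnormal model (1.1). In contrast with the normal case, the gain at the origin is positive, and for fixed $G$ it grows at least linearly in $p$. We also show that domination fails for some $G$ satisfying the convexity condition when $p=3$, and for some two-point $G$ in every sufficiently large dimension.

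We use the integral expression of the risk difference due to Kubokawa (1994). The new ingredient is a comparison with the Poisson kernel of the ball, which replaces the monotone likelihood ratio argument of the normal case.

## 2 The Main Result

### 2.1 The generalized Bayes estimator and the assumption

Throughout, $G$ is nondegenerate and

$$n=p-2,\qquad Z=X-\theta,\qquad W=\|X\|^2,\qquad y=\|\theta\|^2.$$

We regard $v$ as a random variable with law $G$, so that $Z\mid v\sim N_p(0,v^{-1}I)$. Let $f_d$ be given by (1.1) with $d$ in place of $p$. Each $f_d$ is decreasing and log-convex, and $f_{d+2}=-f_d'/\pi$.

Given $v$, the marginal density under the prior $\|\theta\|^{-n}$ is $\|x\|^{-n}P(\chi_n^2\le v\|x\|^2)$. Its gradient is $-n\|x\|^{-p}P(\chi^2_p\le v\|x\|^2)\,x$. Hence $\delta_*=\delta_{\phi_*}$, where

$$\phi_*(w)=\frac{n\int v^{-1}P(\chi^2_p\le vw)\,G(dv)}{\int P(\chi^2_n\le vw)\,G(dv)}=E[Q\mid Q\le w]. \tag{2.1}$$

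Here $Q=\chi^2_n/v$, with $\chi_n^2$ independent of $v$. This is the formula of Maruyama and Takemura (2008). If $q$ is the density of $Q$, then

$$0<\phi_*(w)<w,\qquad \phi_*'(w)=\frac{(w-\phi_*(w))\,q(w)}{P(Q\le w)}>0,\qquad \phi_*(\infty)=c_*. \tag{2.2}$$

At the origin no assumption on the shape of $G$ is needed.

**Theorem 2.1.** *If $p\ge3$ and $Ev<\infty$, then $R(0,\delta_*)<R(0,\delta_c^{JS})$ for every $c$. Moreover*

$$R(0,\delta^{JS}_{c_*})-R(0,\delta_*)>(p-2)\frac{(\sigma^2Ev-1)^2}{Ev}.$$

**Proof.** At $\theta=0$ the loss of $\delta_\phi$ is $(W-\phi(W))^2/W$. The density of $W$ is $s\,\ell(s)q(s)/n$, where $\ell(s)=E[v\mid Q=s]$ is strictly decreasing. By (2.2),

$$\frac{d}{ds}\Big\{P(Q\le s)(c-\phi_*(s))^2\Big\}=q(s)\big\{(s-c)^2-(s-\phi_*(s))^2\big\}.$$

Writing $\ell(s)=\ell(\infty)-\int_s^\infty\ell'$ and using Fubini's theorem, we get

$$n\{R(0,\delta_c^{JS})-R(0,\delta_*)\}=\ell(\infty)(c-c_*)^2-\int_0^\infty P(Q\le w)(c-\phi_*(w))^2\ell'(w)\,dw>0.$$

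Also $R(0,\delta_c^{JS})=p\sigma^2-2c+c^2Ev/n$. Comparing $c=c_*$ with $c=n/Ev$ gives the second assertion. $\square$

For general $\theta$ we use the following assumption:

**(C)** $f(u)^{-2/p}$ is convex in $u>0$.

Equivalently, $ff''\le(1+2/p)(f')^2$. We shall twice need the cut criterion of Karlin and Novikoff (1963).

**Lemma 2.1 (cut criterion).** *Let $k_1,k_0$ be probability densities on an interval with the same finite mean, and suppose that $\{k_1>k_0\}$ is an interval. Then $\int Ck_1\le\int Ck_0$ for every convex $C$ integrable under both.*

**Lemma 2.2.**

1. *If $G$ has a density $g$ and $vg(v)$ is log-concave, then (C) holds for every $p$.*
2. *Under (C), $f$ and $f_{p+2}$ are bounded and continuous on $[0,\infty)$.*

**Proof.** Part 1 is a known moment inequality (see Borell (1973)), and we include the argument. Fix $u>0$. The density proportional to $v^{p/2}g(v)e^{-uv/2}$ is $v^{p/2-1}$ times a log-concave function. It therefore exceeds the gamma density with shape $p/2$ and the same mean on an interval. By Lemma 2.1, its second moment is at most $1+2/p$ times its squared mean. This is the inequality $ff''\le(1+2/p)(f')^2$.

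For part 2, suppose that $f^{-2/p}$ tends to $0$ at $0$. Convexity then gives $f(u)\ge f(1)u^{-p/2}$ on $(0,1)$, which contradicts the integrability of $u^{p/2-1}f(u)$. Thus $f(0)<\infty$. An increasing convex function has a finite right derivative at $0$, so $f'(0+)$ is finite too. $\square$

### 2.2 An inequality for truncated expectations

The risk difference will be expressed through

$$J(y,w)=E_\theta\left[\frac{\phi_*(w)-X'Z}{W};\ W\le w\right].$$

The aim of this subsection is to prove that $J>0$.

Let $\xi_d$ be the first coordinate of a uniform point on the unit sphere of $R^d$. Its density on $(-1,1)$ is $\rho_d(\xi)\propto(1-\xi^2)^{(d-3)/2}$. The first $d$ coordinates of a uniform point on the sphere of $R^{d+2}$ are uniform in the unit ball of $R^d$. Thus

$$\xi_{d+2}\overset{\mathcal D}{=}\sqrt u\,\xi_d,\qquad u\text{ independent of }\xi_d\text{ with density }(d/2)u^{d/2-1}\text{ on }(0,1). \tag{2.3}$$

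For fixed $w>0$ and $d=p,\ p+2$, put

$$\psi_d(y)=b\,\frac{\int\xi f_d(w+y-2b\xi)\rho_d(\xi)\,d\xi}{\int f_d(w+y-2b\xi)\rho_d(\xi)\,d\xi},\qquad b=\sqrt{wy}.$$

In particular $\psi_p(y)=E_\theta[\theta'X\mid W=w]$.

**Lemma 2.3.** *Let $p\ge4$ and assume (C). For all $w,y>0$,*

1. $\psi_{p+2}(y)\le\psi_p(y)$;
2. *if $\psi_p(y)\le w$, then $\psi_p'(y)\ge0$.*

**Proof.** Let $k(\xi)=f(w+y-2b\xi)$, and let $E_1$ denote expectation under the density proportional to $k\rho_p$. Since $k$ is increasing, $A=E_1\xi=\psi_p(y)/b$ lies in $(0,1)$.

Let $T(\xi)=1+A^2-2A\xi$, and let $E_0$ denote expectation under $(1-A^2)T^{-p/2}\rho_p$. This is the law of the first coordinate under the Poisson kernel of the unit ball at the point $(A,0,\dots,0)$. The Poisson kernel reproduces the harmonic polynomials $1$, $x_1$ and $px_1^2-\|x\|^2$, so

$$\int T^{-p/2}\rho_p\,d\xi=\frac1{1-A^2},\qquad E_0\xi=A,\qquad E_0[p\xi^2-1]=(p-1)A^2. \tag{2.4}$$

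By (C), $k^{-2/p}$ is convex, whereas $T$ is affine. The first density therefore exceeds the second on an interval, and Lemma 2.1 gives

$$E_1C\le E_0C\quad\text{for integrable convex }C. \tag{2.5}$$

*Part 1.* The weight defining $\psi_{p+2}$ is proportional to $k'(\xi)(1-\xi^2)\rho_p(\xi)$. We have

$$\{(1-\xi^2)\rho_p\}'=-(p-1)\xi\rho_p,\qquad \{\xi(1-\xi^2)\rho_p\}'=(1-p\xi^2)\rho_p.$$

Integration by parts, (2.5) and (2.4) yield

$$\frac{\psi_{p+2}(y)}b=\frac{E_1[p\xi^2-1]}{(p-1)A}\le A.$$

*Part 2.* Put $s=k'/k$. Since $2y\,\partial_y\log k=(\xi-y/b)s$,

$$2y\psi_p'(y)=b\big\{A+E_1[(\xi-A)(\xi-y/b)s]\big\}.$$

Log-convexity of $f$ makes $s$ nondecreasing, so $E_1[(\xi-A)s]\ge0$. The hypothesis $bA\le w$ says that $y/b\le1/A$. Hence

$$2y\psi_p'(y)\ge\frac bA\big\{A^2-E_1[(\xi-A)(1-A\xi)s]\big\}. \tag{2.6}$$

As $p\ge4$, $\rho_p$ vanishes at $\pm1$. Integration by parts gives

$$E_1[(\xi-A)(1-A\xi)s]=A^2-1+(p-3)E_1C, \tag{2.7}$$

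where

$$C(\xi)=\frac{\xi(\xi-A)(1-A\xi)}{1-\xi^2}=\frac{(1-A)^2}{2(1-\xi)}+\frac{(1+A)^2}{2(1+\xi)}+A\xi-1-A^2.$$

This function is convex and $\rho_p$-integrable. Identity (2.7) also holds for $E_0$, with $s$ replaced by $pA/T$. So (2.5) gives

$$E_1[(\xi-A)(1-A\xi)s]\le E_0[(\xi-A)(1-A\xi)\,pA/T].$$

Differentiating the first identity of (2.4) in $A$ shows that $E_0[p(\xi-A)/T]=2A/(1-A^2)$. Since $1-A\xi=(T+1-A^2)/2$ and $E_0\xi=A$, the right-hand side above equals $A^2$. Now (2.6) proves part 2. $\square$

The next lemma links $J$ to $\psi_{p+2}$.

**Lemma 2.4.** *Let $p\ge4$ and assume (C). Fix $w>0$ and $y\ge0$, and put $\kappa=w-\phi_*(w)$. If $\psi_{p+2}(z)\le\kappa$ for all $0<z\le y$, then $J(y,w)>0$.*

**Proof.** Write $t=\phi_*(w)$.

*Step 1: a decomposition of $J$.* For $\mu\in R^n$ with $\|\mu\|^2=a$ and for $r\ge0$, let

$$H(a,r)=\int_{\{x\in R^n:\ \|x\|^2\le w\}}\{t-x'(x-\mu)\}f(\|x-\mu\|^2+r)\,dx.$$

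In polar coordinates,

$$J(y,w)=\frac{\pi^{p/2}}{\Gamma(p/2)}\int_0^w s^{n/2-1}E\Big[(t-s+\sqrt{sy}\,\xi_p)\,f(s+y-2\sqrt{sy}\,\xi_p)\Big]ds.$$

Applying (2.3) with $d=n$, we obtain

$$J(y,w)=\pi\int_0^1u^{n/2-1}H(uy,(1-u)y)\,du. \tag{2.8}$$

To differentiate $H$, fix $v$. Let $Y\sim N_d(\mu,v^{-1}I)$ with $\|\mu\|^2=a$, and let $h_d(w;a)$ be the density of $\|Y\|^2$. Stein's identity gives

$$E[Y'(Y-\mu)\mid\|Y\|^2=w]\,h_d=v^{-1}\{(d-2)h_d-2w\,\partial_wh_d\}. \tag{2.9}$$

It follows that $H(a,r)=\int H_v(a)\,(v/2\pi)e^{-rv/2}G(dv)$, where

$$H_v(a)=(t-n/v)\int_0^wh_n(s;a)\,ds+2wh_n(w;a)/v.$$

The Poisson mixture representation of the noncentral chi-square distribution gives $\partial_a\int_0^wh_n=-h_p$, and hence $\partial_ah_n=-\partial_wh_p$. Thus

$$H_v'(a)=-t\,h_p+v^{-1}(nh_p-2w\,\partial_wh_p).$$

We use (2.9) with $d=p$ and integrate over $v$. The result is $\partial_aH(a,r)=-B\,\Pi(a,a+r)$, where $B=\pi^{p/2}w^{n/2}/\Gamma(p/2)$ and

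$$\Pi(a,z)=E\Big[(\sqrt{aw}\,\xi_p-\kappa)\,f_{p+2}(w+z-2\sqrt{aw}\,\xi_p)\Big],\qquad0\le a\le z.$$

The interchanges are justified because $f_{p+2}$ is bounded. Substitution in (2.8) gives $J/\pi=J_1-BJ_2$, with

$$J_1=\int_0^1u^{n/2-1}H(0,(1-u)y)\,du,$$

$$J_2=y^{-n/2}\int_0^y\!\!\int_0^z(y-z+a)^{n/2-1}\Pi(a,z)\,da\,dz,$$

and $J_2=0$ if $y=0$.

*Step 2: $J_1>0$.* We have $J_1=E[(t-Q)e(v);\,Q\le w]$, where

$$e(v)=\frac1{2\pi}\int_0^v(1-\tau/v)^{n/2-1}e^{-y\tau/2}\,d\tau.$$

This function is strictly increasing because $n\ge2$. Hence $\bar e(s)=E[e(v)\mid Q=s]$ is strictly decreasing, its derivative being $-\frac12\mathrm{Cov}(e(v),v\mid Q=s)$. By (2.1), $E[t-Q;\,Q\le w]=0$. Therefore

$$J_1=E\big[(t-Q)\{\bar e(Q)-\bar e(t)\};\,Q\le w\big]>0.$$

*Step 3: $J_2\le0$.* Fix $z\in(0,y]$. We first show that $\Pi(\cdot,z)$ changes sign at most once, from negative to positive. With $\beta=\sqrt{aw}$, $\Pi(a,z)$ is a positive multiple of

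$$\int_0^{\sqrt{wz}}(\beta^2-x^2)_+^{(p-3)/2}\lambda(x)\,dx, \tag{2.10}$$

where

$$\lambda(x)=(x-\kappa)f_{p+2}(w+z-2x)-(x+\kappa)f_{p+2}(w+z+2x).$$

The ratio $S(x)=f_{p+2}(w+z+2x)/f_{p+2}(w+z-2x)$ decreases from $1$. The sign of $\lambda$ is that of the increasing function $x(1-S)/(1+S)-\kappa$. So there is $x_0\in(0,\sqrt{wz}\,]$ with $\lambda\le0$ to its left and $\lambda\ge0$ to its right.

For $\beta\le x_0$, (2.10) is nonpositive. For $\beta>x_0$, the ratio $(\beta^2-x^2)_+/(\beta^2-x_0^2)$ is nonincreasing in $\beta$ when $x<x_0$ and nondecreasing when $x>x_0$. Hence (2.10) divided by $(\beta^2-x_0^2)^{(p-3)/2}$ is nondecreasing in $\beta$. Consequently there is $a_0\in(0,z]$ such that $\Pi(\cdot,z)\le0$ on $(0,a_0)$ and $\Pi(\cdot,z)\ge0$ on $(a_0,z)$.

By (2.3) with $d=p$, the integral $\int_0^za^{n/2}\Pi(a,z)\,da$ is a positive multiple of $\psi_{p+2}(z)-\kappa$. It is therefore nonpositive. The function $\omega(a)=(y-z+a)^{n/2-1}a^{-n/2}$ is positive and decreasing, so

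$$\int_0^z\omega(a)a^{n/2}\Pi(a,z)\,da\le\omega(a_0)\int_0^za^{n/2}\Pi(a,z)\,da\le0.$$

Integrating over $z$ gives $J_2\le0$. $\square$

**Theorem 2.2.** *If $p\ge4$ and (C) holds, then $J(y,w)>0$ for all $y\ge0$ and $w>0$.*

**Proof.** The case $y=0$ is contained in Lemma 2.4. Fix $y>0$, and let $\kappa=w-\phi_*(w)$.

Suppose first that $\psi_p(y)<\kappa$. Then $\psi_p(z)<\kappa$ for all $z\in(0,y]$. Otherwise there would be a last point $z_0<y$ with $\psi_p(z_0)=\kappa$. On $(z_0,y]$ we would have $\psi_p<\kappa<w$, so $\psi_p$ would be nondecreasing there by part 2 of Lemma 2.3, a contradiction. Part 1 of Lemma 2.3 and Lemma 2.4 now give $J(y,w)>0$.

Suppose next that $\psi_p(y)\ge\kappa$. If $h$ is the density of $W$, then

$$\partial_wJ(y,w)=\phi_*'(w)E_\theta[W^{-1};W\le w]+\{\psi_p(y)-\kappa\}\frac{h(w)}w>0.$$

Thus $\partial_wJ>0$ at every $w$ where $J\le0$. Also $J(y,0+)=0$. If $J(y,w_1)\le0$ for some $w_1>0$, then $J(y,\cdot)$ has a negative minimum inside $(0,w_1)$. Its derivative vanishes there, which is impossible. $\square$

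### 2.3 Domination and Admissibility

**Theorem 2.3.** *Let $p\ge4$ and assume (C).*

1. *For every $c\ge c_*$ and every $\theta$, $R(\theta,\delta_*)<R(\theta,\delta_c^{JS})$.*
2. *Let $\phi$ be absolutely continuous, nondecreasing and nonconstant, with $\phi\ge\phi_*$ and $\phi(\infty)=c<\infty$. Then $R(\theta,\delta_\phi)<R(\theta,\delta_c^{JS})$ for every $\theta$.*

**Proof.** Since $f$ is bounded, $E[W^{-1}]<\infty$. By the Cauchy–Schwarz inequality, $E[|X'Z|/W]<\infty$ as well. For bounded $\phi$, put

$$D(\phi)=R(\theta,\delta_\phi)-R(\theta,X)=E\left[\frac{\phi(W)^2-2\phi(W)X'Z}W\right]. \tag{2.11}$$

Following Kubokawa (1994), we write the risk difference as an integral. For $\phi$ as in part 2,

$$D(c)-D(\phi)=2E\left[\int_W^\infty\frac{\phi(w)-X'Z}W\,\phi'(w)\,dw\right]\ge2\int_0^\infty J(y,w)\phi'(w)\,dw>0,$$

by Fubini's theorem and Theorem 2.2. This proves part 2. Taking $\phi=\phi_*$ proves part 1 for $c=c_*$. For $c>c_*$,

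$$D(c)-D(c_*)=(c-c_*)^2E[W^{-1}]+2(c-c_*)J(y,\infty)>0.\qquad\square$$

Maruyama and Takemura (2008, Corollary 3.1 of the arXiv version) proved that $\delta_*$ is admissible if $r^{p+s}f(r^2)$ is bounded for large $r$ for some $s>3$. As $f$ is decreasing, this holds whenever $Ev^{-s/2}<\infty$. Together with Lemma 2.2 and Theorem 2.3, it gives the following result.

**Theorem 2.4.** *Let $p\ge4$ and $Ev^{-s/2}<\infty$ for some $s>3$. Assume (C); it suffices that $G$ has a density $g$ with $vg(v)$ log-concave. Then $\delta_*$ is admissible, and its risk is smaller than that of the James–Stein estimator at every $\theta$. If (1.2) also holds, both estimators are minimax.*

### 2.4 The role of the assumptions

Theorem 2.1 might suggest that domination holds for all $G$ and all $p\ge3$. It does not.

**Theorem 2.5.** *In each of the following cases there are $G$ and $\theta$ such that $R(\theta,\delta_*)>R(\theta,\delta^{JS}_{c_*})$:*

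1. *$p=3$, and $G$ has a density $g$ with $vg(v)$ log-concave;*
2. *$p$ is any sufficiently large integer, and $G$ is a two-point distribution.*

**Proof.** We write $D_G$ for (2.11) under $G$.

*Part 1.* Let $G_0$ have density proportional to $1/v$ on $[1,2]$, with corresponding $\sigma_0^2$ and $\phi_0$. For $p=3$ we have $c_*=\sigma^2$ and $E[X'Z/W]=E[1/(vW)]$. Uniformly in $v\in[1,2]$,

$$E[W^{-1}\mid v]=y^{-1}+v^{-1}y^{-2}+O(y^{-3})\qquad(y\to\infty).$$

The constant minimizing $D_{G_0}$ is therefore

$$c(y)=\frac{E[1/(vW)]}{E[1/W]}=\sigma_0^2+\frac{\mathrm{Var}(1/v)}y+O(y^{-2}),$$

and $D_{G_0}(\sigma_0^2)-D_{G_0}(c(y))\sim\mathrm{Var}(1/v)^2y^{-3}$. On the other hand $\sigma_0^2-\phi_0(w)=O(e^{-w/3})$, so $D_{G_0}(\sigma_0^2)-D_{G_0}(\phi_0)$ is exponentially small in $y$. Fix $y$ so large that $c=c(y)>\sigma_0^2$ and $D_{G_0}(c)<D_{G_0}(\phi_0)$.

For $K>0$, let $G_K$ have density

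$$g_K(v)\propto v^{-1}\exp\{K\min(v-1,0)\},\qquad\epsilon_K\le v\le2.$$

Then $vg_K(v)$ is log-concave. By continuity, $\epsilon_K\in(0,1)$ can be chosen so that $\int v^{-1}G_K(dv)=c$. For each $\eta\in(0,1)$, Markov's inequality gives $G_K((0,\eta))\le c\eta$, while $G_K([\eta,1))\to0$ as $K\to\infty$. Thus $G_K\to G_0$ in total variation.

By (2.1), the corresponding $\phi_K$ converge pointwise to $\phi_0$, and $0<\phi_K<c$. For $v\le2$ we have $E[W^{-1}\mid v]\le2$ and $E[|X'Z|/W\mid v]\le\sqrt3$. Hence $D_{G_K}(\phi_K)\to D_{G_0}(\phi_0)$ and $D_{G_K}(c)\to D_{G_0}(c)$. So $G=G_K$ has the required property for large $K$.

*Part 2.* Let $G$ put mass $\epsilon$ at $1$ and mass $1-\epsilon$ at $L$. Let $\Phi$ be the distribution function of $\chi^2_p$. As $L\to\infty$ and then $\epsilon\to0$, we have $c_*/\epsilon\to n$ and, by (2.1), $\phi_*/\epsilon\to n\Phi$. By dominated convergence, for $y>0$ and $p\ge 6$,

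$$\frac{D_G(c_*)-D_G(\phi_*)}{\epsilon^2}\to\frac{n^2\{1-\Phi(y)^2\}}y-2nE\left[\frac{X'Z}W;\ U>W\right], \tag{2.12}$$

where now $X\sim N_p(\theta,I)$ and $U\sim\chi^2_p$ are independent. It remains to make this limit negative.

For $0<\alpha<1/2$, put

$$\gamma=\frac{2\alpha(1+\alpha)}{1-\alpha},\qquad I_1=\frac{2\alpha^2}{1-\alpha}+\log(1-\alpha^2),\qquad I_2=\gamma-1-\log\gamma.$$

As $\alpha\uparrow1/2$, we have $\gamma\to3$ and $I_2-I_1\to1-\log(9/4)>0$. Fix $\alpha$ with $\gamma>1$ and $I_1<I_2$, and take $y=\gamma p$. By Chernoff's bound, the first term of (2.12) is $O(pe^{-pI_2/2})$.

For the second term, tilt the law of $(X,U)$ by $e^{\alpha(U-W)/2}$, whose expectation is $e^{-pI_1/2}$. Under the tilted law $\tilde P$, the variables $X$ and $U$ remain independent, and

$$X\sim N_p\!\left(\frac\theta{1+\alpha},\frac I{1+\alpha}\right),\qquad U\sim\frac{\chi^2_p}{1-\alpha},\qquad\tilde EW=\tilde EU=\frac p{1-\alpha}.$$

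The central limit theorem keeps $\tilde P(0<U-W<\sqrt p)$ bounded away from zero. The variable $X'Z/W=1-\theta'X/W$ concentrates at $1-2\alpha$, and it is below $1/2-\alpha$ with $\tilde P$-probability exponentially small in $p$. Its second moment is bounded, since $(\theta'X/W)^2\le y/W$ and $\tilde E[W^{-1}]\le(1+\alpha)/n$. Hence

$$E\left[\frac{X'Z}W;\ U>W\right]=e^{-pI_1/2}\,\tilde E\left[e^{-\alpha(U-W)/2}\,\frac{X'Z}W;\ U>W\right]\ge e^{-pI_1/2-O(\sqrt p)}.$$

As $I_1<I_2$, (2.12) is negative for all large $p$. $\square$

We close with examples. The function $vg(v)$ is log-concave for every log-concave $g$, and for the slash distributions, where $g(v)\propto v^{m/2-1}$ on $(0,1)$. It is also log-concave for the symmetric generalized hyperbolic distributions with $g(v)\propto v^{-\lambda-1}e^{-\alpha v-\beta/v}$ and $\lambda\le0$, which include the normal inverse Gaussian. Further, (C) says that the squared coefficient of variation of $v$ given $Z$ is at most $2/p$. It therefore holds for every $G$ supported in an interval $[v_0,v_1]$ with $(v_1-v_0)^2\le8v_0v_1/p$.

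For the multivariate-$t$ distribution with $m$ degrees of freedom, $vg(v)\propto v^{m/2}e^{-mv/2}$ is log-concave, and

$$\phi_*(w)=\frac{\int_0^ws^{p/2-1}(m+s)^{-(p+m-2)/2}\,ds}{\int_0^ws^{p/2-2}(m+s)^{-(p+m-2)/2}\,ds}.$$

Let $p\ge4$. For every $m>2$, $\delta_*$ has smaller risk than the James–Stein estimator at all $\theta$, and the gain at the origin exceeds $4(p-2)/(m-2)^2$. For $m>3$, $\delta_*$ is an admissible improvement. For $m\ge4$, the range in which Maruyama (2003a) proved $\delta_*$ minimax, it improves on an estimator that is itself minimax.

Our results do not decide the case of multivariate-$t$ distributions with $p=3$, or that of the multivariate Laplace distribution, for which (C) fails. For constants $c<c_*$, the comparison with $\delta_c^{JS}$ is proved only at the origin.
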